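\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rms}[1]{[\![#1]\!]}

\title{Minimax Regret of Stochastic Online Optimization\\ with an Approximate Model of a Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

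\begin{document}
\maketitle

\begin{abstract}
We determine the cost of a modeling error when a feedforward input is learned online from noisy experiments. We work in the framework of Ma, Zeilinger and Muehlebach, specialized to square invertible linear systems with a quadratic tracking loss, a bounded optimal input, and output noise of bounded total variance. The model gradient has relative error at most $\kappa$, the model Hessian has condition number at most $\lambda$, and the regret is taken in the worst case over the dimension. For every fixed $\kappa\in(0,1)$, the minimax regret after $T$ iterations is
\[
\exp\Big((1+o(1))\sqrt{\ln\Lambda\,\ln\ln\Lambda}\Big)\ln T,\qquad \Lambda=\min\{\lambda,T\}\to\infty .
\]
For $\kappa=\lambda^{-c}$ with fixed $c>0$, large $\lambda$ and $T\ge\lambda^2$, it is of exact order $(\ln\lambda/\ln\ln\lambda)^{\lceil 1/(2c)\rceil-1}\ln T$. If $\kappa$ stays away from one, a regret of $\cO(\ln T)$ that does not depend on the conditioning is attainable if and only if $\kappa=\cO(1/\sqrt\lambda)$. This is the tolerance required in the analysis of their quasi-Newton method. The upper bounds come from a recursive refinement scheme. The lower bounds hold for all randomized adaptive algorithms under additive Gaussian noise and follow from a waterbed inequality for Gram determinants.
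\end{abstract}

\section{Introduction}
A machine that repeats a task can use the error measured in one trial to correct its input in the next. Turning an output error into an input correction requires a model, and the model is never exact. It is well understood that learning still converges when the model is moderately wrong. This article studies how much tracking error must be accumulated on the way, no matter which learning rule is used.

\subsection{Motivation}
\citet{ma2024} propose to evaluate the loss on the real system and to propagate the error backwards through an approximate Jacobian $\cG$. They obtain dimension-independent guarantees for a family of methods that ranges from gradient descent to a quasi-Newton method. Their condition on the model (Assumption~2.4 of their article) has a notable form. If the eigenvalues of the preconditioner lie in $[1,\lambda]$, the relative Euclidean error of the expected gradient has to be smaller than $1/\sqrt\lambda$. Gradient descent thus tolerates any relative error below one, but it is slow on an ill-conditioned system. The preconditioner that removes the ill-conditioning is covered only when the model is almost exact.

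The factor $1/\sqrt\lambda$ enters their proof through a change of norm, so it might be an artifact of the analysis or of the method. This raises two questions. Can some algorithm be insensitive to the conditioning when the model has a fixed relative error? If not, what is the smallest possible dependence on $\lambda$? We answer both for square linear systems.

\subsection{Online Learning}
An algorithm $\mathcal A$ chooses decision variables $\omega_1,\dots,\omega_T$ and incurs losses $f(\omega_t;\zeta_t)$ with independent, identically distributed $\zeta_t$. As in \citet{ma2024}, its performance is measured by
\begin{equation}\label{eq:regret}
\mathrm{Regret}(\mathcal A)=\E\Big[\sum_{t=1}^T f(\omega_t;\zeta_t)\Big]-\min_\omega\E\Big[\sum_{t=1}^T f(\omega;\zeta_t)\Big].
\end{equation}
Every experiment is charged, including those whose only purpose is to improve the model. With a quadratic loss, a large excitation gives a proportionally better signal-to-noise ratio at a proportionally higher cost. Consequently, the noise cannot be removed for free by scaling up the experiments.

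\subsection{Related Work}
Combining real rollouts with derivatives of an inaccurate model is standard in iterative learning control, where convergence under multiplicative uncertainty has been studied for gradient-based updates \citep{owens2009}. The same idea appears in reinforcement learning \citep{abbeel2006}. For a scalar system, the logarithmic cost of steering a noisy output to a target is classical \citep{lai1979}.

The closest guarantees are summarized in Table~\ref{tab:comparison}. Under a \L ojasiewicz inequality with exponent $1/2$ and constant $\mu$, Corollary~2.2 of \citet{ma2024} gives a regret of order $\sqrt T/\mu$. For stochastic gradient descent with a relative bias, \citet{ajalloeian2020} obtain a final excess loss of order $1/(\mu^2T)$, up to logarithms. Both results cover non-convex objectives, and both are polynomial in the condition number, which is of order $1/\mu$ at unit smoothness. \citet{vasin2026} show that a fixed relative gradient error worsens the exponent of the condition number for noise-free quadratics. Their lower bound concerns methods that stay in the span of the inexact gradients. Such methods cannot precondition with the model, whereas the learner in our setting can.

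\begin{table}[t]
\centering\small
\caption{Guarantees under a relative gradient error $\kappa$ at condition number $\lambda$. The last two rows assume that $\lambda$ is large and $T\ge\lambda^2$.}
\label{tab:comparison}
\begin{tabular}{p{3.3cm}p{3.1cm}p{5.5cm}p{2.2cm}}
\toprule
Reference & Setting & Result & Lower bound\\
\midrule
\citet{ma2024} & smooth, \L ojasiewicz & regret $\mathrm{poly}(\lambda)\sqrt T$ & --\\[2pt]
\citet{ajalloeian2020} & smooth, \L ojasiewicz & final excess loss $\widetilde\cO(\lambda^2/T)$ & --\\[2pt]
\citet{vasin2026} & quadratic, no noise & $\Omega(\lambda^{\pi/(2\pi-2\arcsin\kappa)})$ iterations & span methods\\
\midrule
Theorem~\ref{thm:fixed} & linear system, $\kappa$ fixed & regret $e^{(1+o(1))\sqrt{\ln\lambda\ln\ln\lambda}}\ln T$ & all algorithms\\[2pt]
Theorem~\ref{thm:staircase} & linear system, $\kappa=\lambda^{-c}$ & regret $\Theta\big((\frac{\ln\lambda}{\ln\ln\lambda})^{\lceil1/(2c)\rceil-1}\ln T\big)$ & all algorithms\\
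\bottomrule
\end{tabular}
\end{table}

In robust control, it has long been known that inverse-based controllers perform poorly on ill-conditioned plants with uncertainty at the input \citep{skogestad1988}. Our hard instances use this mechanism, and our results quantify how much of it remains under arbitrary adaptation. Regret lower bounds for learning linear systems \citep{chen2021,tsiamis2022,ziemann2022} address other sources of difficulty, namely instability, poor controllability and the need for exploration. The system considered here is reset after each iteration, and its minimax regret is bounded independently of the dimension.

Our proofs build on several known ideas. Recursion over the scales of a spectrum is used for multiscale optimization by \citet{kelner2022}, and our inner loop is a form of iterative refinement. Measuring the information in an adaptive design by a log-determinant goes back at least to \citet{lai1982}. The fact that causal feedback cannot reduce a determinant, or an entropy, underlies Bode's sensitivity integral \citep{bode1945} and its information-theoretic versions \citep{martins2008}. We are not aware of earlier bounds of the orders in Table~\ref{tab:comparison} for learning with an approximate model.

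\subsection{Contribution}
All of the following statements concern square invertible linear systems under Assumptions~\ref{asp:noise}--\ref{asp:error}, in the worst case over the dimension.
\begin{itemize}
\item We determine the minimax regret for every fixed $\kappa\in(0,1)$, including the leading constant in the exponent. The dependence on $\lambda$ is smaller than every power of $\lambda$. For $T\ge\lambda$ it is also larger than every power of $\ln\lambda$.
\item We show that, for $\kappa$ bounded away from one, $\kappa\sqrt\lambda=\cO(1)$ is necessary and sufficient for a regret of $\cO(\ln T)$ uniformly in the conditioning.
\item For $\kappa=\lambda^{-c}$ and $T\ge\lambda^2$, we determine the minimax regret up to a constant factor. It gains a factor $\ln\lambda/\ln\ln\lambda$ whenever $c$ drops below one of the values $1/2,1/4,1/6,\dots$.
\item We prove a waterbed inequality that holds along the trajectory of an arbitrary randomized and nonlinear learner, and that can be chained across the singular values of the model.
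\end{itemize}
The lower bounds carry over to every class of nonlinear systems that contains our linear instances. The upper bounds use linearity.

\subsection{Structure}
Section~\ref{sec:setting} formulates the problem and presents the algorithm and the theorems. Section~\ref{sec:interpretation} explains informally where the rates come from. Section~\ref{sec:connection} treats random reference trajectories and relates the modeling assumption to input and output uncertainty. Section~\ref{sec:conclusion} concludes. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Problem Setting: Online Tracking with an Approximate Model}\label{sec:setting}
We write $|\cdot|$ for the $\ell_2$-norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. At iteration $t$ the learner applies a feedforward input $\omega_t\in\R^n$ and measures
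\[
y_t=G\omega_t+y_0+\zeta_t .
\]
The invertible matrix $G\in\R^{n\times n}$ and the free response $y_0$ are unknown, and $\zeta_t$ is noise. The loss is $\frac12|y_t-y_{\mathrm{ref}}|^2$ for a fixed reference $y_{\mathrm{ref}}$. With $\omega^\star=G^{-1}(y_{\mathrm{ref}}-y_0)$, the measured tracking error is
\[
z_t=r_t+\zeta_t,\qquad r_t=G(\omega_t-\omega^\star).
\]
The learner knows a model $\cG\in\R^{n\times n}$ of $G$, which gives the gradient estimate $\mathcal F(\omega_t;\zeta_t)=\cG\tp z_t$. We denote the expected loss by $F(\omega)$ and make the following assumptions.

\begin{assumption}[Bounded Variance]\label{asp:noise}
The $\zeta_t$ are independent and identically distributed, with $\E[\zeta_t]=0$ and $\E[|\zeta_t|^2]\le1$.
\end{assumption}

\begin{assumption}[Conditioning]\label{asp:cond}
The model $\cG$ is invertible, and $\cG\tp\cG$ has condition number at most $\lambda\in[1,\infty]$. Moreover, $\|\cG\|\le1$ and $|\omega^\star|\le1$.
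\end{assumption}

\begin{assumption}[Modeling Error]\label{asp:error}
For some $\kappa\in[0,1)$ and all $\omega$,
\[
\big|\E_\zeta[\mathcal F(\omega;\zeta)]-\nabla F(\omega)\big|\le\kappa\,|\nabla F(\omega)| .
\]
\end{assumption}

Under Assumption~\ref{asp:noise}, the regret \eqref{eq:regret} equals $\frac12\sum_t\E[|r_t|^2]$. An algorithm may choose $\omega_t$ as any measurable function of $z_1,\dots,z_{t-1}$ and of an independent random seed. It knows $\cG$, $\kappa$ and $T$. We study the minimax regret
\[
\cR(T,\kappa,\lambda)=\sup_{n,\,\cG}\ \inf_{\mathcal A}\ \sup_{G,\,\omega^\star,\,p_\zeta}\mathrm{Regret}(\mathcal A),
\]
where $p_\zeta$ is the noise distribution and the suprema are subject to the three assumptions. This quantity is nondecreasing in $\kappa$ and $\lambda$.

This is the problem of \citet{ma2024} with a linear system and the policy $\pi(\omega)=\omega$. The losses are smooth and $F$ satisfies their \L ojasiewicz inequality with exponent $1/2$. Their bound on the second moment of the gradient holds on bounded sets, which is all that a nonconstant quadratic permits. Assumption~\ref{asp:error} is their condition for gradient descent, imposed at every $\omega$. Their pseudo-Hessian, with their parameter $\alpha$ set to zero, is $\Id+\cG\tp\cG/\epsilon$. It removes the ill-conditioning when $\epsilon$ is the smallest eigenvalue of $\cG\tp\cG$. If the condition number equals $\lambda$, their assumption then reads $\kappa<1/\sqrt{1+\lambda}$ in our notation.

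We first bring the problem into a normal form.

\begin{lemma}\label{lem:normal}
Assumption~\ref{asp:error} holds if and only if $(1-\kappa^2)G=\cG(\Id+\Delta)$ for a matrix $\Delta$ with $\|\Delta\|\le\kappa$.
\end{lemma}
\begin{proof}
Since $G$ is invertible, the assumption says that $|\cG\tp r-G\tp r|\le\kappa|G\tp r|$ for all $r$. The identity
\[
|(1-\kappa^2)v-u|^2-\kappa^2|u|^2=(1-\kappa^2)\big(|u-v|^2-\kappa^2|v|^2\big)
\]
shows that this is equivalent to $|((1-\kappa^2)G-\cG)\tp r|\le\kappa|\cG\tp r|$ for all $r$. The latter means $\|\cG^{-1}((1-\kappa^2)G-\cG)\|\le\kappa$.
\end{proof}

After passing to the singular vectors of $\cG$ and rescaling the input, we may therefore assume
\begin{equation}\label{eq:normal}
G=D(\Id+\Delta),\qquad r_t=D\big((\Id+\Delta)\omega_t-b\big),\qquad\|\Delta\|\le\kappa,\qquad|b|\le\frac1{1-\kappa}.
\end{equation}
Here $D$ is a known positive diagonal matrix with $\|D\|=1$ and $D_{ii}\ge\lambda^{-1/2}$, while $\Delta$ and $b$ are unknown. Conversely, every system \eqref{eq:normal} with $|b|\le1-\kappa$ satisfies Assumptions~\ref{asp:cond} and~\ref{asp:error} for the model $\cG=(1-\kappa^2)D$.

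For a \emph{level} $x\ge0$, let $P_x$ be the projection onto the coordinates with $D_{ii}>e^{-x}$, and let $P_x^\perp=\Id-P_x$. We define
\[
M_x=\Id+P_x\Delta,\qquad \cM_x(u,g)=D^{-1}P_xg+P_x^\perp u .
\]
The operator $M_x$ includes the modeling error only in the directions whose gain exceeds $e^{-x}$. It equals $\Id$ at $x=0$ and $\Id+\Delta$ for large $x$. Since $M_xu=\cM_x(u,Gu)$, it can be evaluated by experiment. Algorithm~\ref{alg:main} uses an approximate inverse at one level as a preconditioner for the next. All levels, amplitudes and numbers of repetitions are fixed in advance and are specified in Appendix~\ref{app:upper}. The algorithm stops when $T$ iterations have been used.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{}{}
\KwIn{levels $x_0\le x_1'\le x_1\le\dots\le x_m'\le x_m$, step counts $J_1,\dots,J_m$, accuracy $\eta$}
$\omega\gets0$, $i\gets0$\;
\While{$(3\eta)^i>T^{-1/2}$}{
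\textsc{Averaging}: play $\omega$ for $\lceil\eta^{-2}(3\eta)^{-2i}\rceil$ iterations and let $\widehat r$ be the mean of the $z_t$\;
\textsc{Update}: $\omega\gets\omega+\textsc{Solve}_m(-\cM_{x_m}(\omega,\widehat r))$, $i\gets i+1$\;
}
play $\omega$ in all remaining iterations\;
\BlankLine
\Fn{$\textsc{Solve}_j(v)$}{
\lIf{$j=0$}{\Return $v$}
$u\gets0$\;
\For{$J_j$ \textup{steps}}{
\textsc{Probing}: play multiples of $u$ and $-u$ to obtain an estimate $\widehat g$ of $Gu$\;
\textsc{Refinement}: $u\gets u+\textsc{Solve}_{j-1}\big(v-\cM_{x_j'}(u,\widehat g)\big)$\;
}
\Return $u$\;
}
\caption{\textsc{Multiscale Refinement}}
\label{alg:main}
\end{algorithm}

Our main result concerns a fixed modeling error. Let $\Psi(s)=\exp\big(\sqrt{\ln s\,\ln\ln s}\big)$.

\begin{theorem}\label{thm:fixed}
Let $\kappa\in(0,1)$ and $\delta>0$. There exists $\Lambda_0=\Lambda_0(\kappa,\delta)$ such that, whenever $\Lambda:=\min\{\lambda,T\}\ge\Lambda_0$,
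\[
\Psi(\Lambda)^{1-\delta}\ln T\ \le\ \cR(T,\kappa,\lambda)\ \le\ \Psi(\Lambda)^{1+\delta}\ln T .
\]
\end{theorem}

The leading term in the exponent does not depend on $\kappa$. The value of $\kappa$ determines how large $\Lambda$ has to be before the asymptotics set in. The next theorem identifies the accuracy at which the conditioning stops mattering.

\begin{theorem}\label{thm:threshold}
Let $0<\kappa\le\bar\kappa<1$ and $\lambda<\infty$.
\begin{enumerate}
\item If $\kappa\sqrt\lambda\le A$, then $\cR(T,\kappa,\lambda)\le C(A,\bar\kappa)\ln T$ for all $T\ge2$.
\item There are absolute constants $c_1,H_1>0$ such that, if $H:=\ln(\kappa\sqrt\lambda)\ge H_1$ and $T\ge\lambda^2$, then
\[
\cR(T,\kappa,\lambda)\ge c_1\frac{H}{\ln H}\ln T .
\]
\end{enumerate}
\end{theorem}

Hence $\sup_{T\ge2}\cR(T,\kappa,\lambda)/\ln T$ is bounded on a set of such pairs $(\kappa,\lambda)$ exactly when $\kappa\sqrt\lambda$ is bounded on it. The scale $1/\sqrt\lambda$ in the assumption of \citet{ma2024} is thus a threshold of the problem itself. Between this threshold and a fixed error, the regret increases in steps.

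\begin{theorem}\label{thm:staircase}
Let $c>0$ and $k=\lceil1/(2c)\rceil-1$. There exist $C$ and $\lambda_0$, depending only on $c$, such that for all finite $\lambda\ge\lambda_0$ and all $T\ge\lambda^2$,
\[
\frac1C\Big(\frac{\ln\lambda}{\ln\ln\lambda}\Big)^{k}\ln T\ \le\ \cR(T,\lambda^{-c},\lambda)\ \le\ C\Big(\frac{\ln\lambda}{\ln\ln\lambda}\Big)^{k}\ln T .
\]
\end{theorem}

All upper bounds are attained by Algorithm~\ref{alg:main}. All lower bounds hold with known isotropic Gaussian noise, in dimension $n=\cO(T^3\ln T)$. If nothing is assumed about the conditioning, the order of the minimax regret jumps at $\kappa=0$.

\begin{corollary}
We have $\cR(T,0,\infty)=\cO(\ln T)$, whereas for every fixed $\kappa\in(0,1)$,
\[
\cR(T,\kappa,\infty)=\exp\Big((1+o(1))\sqrt{\ln T\,\ln\ln T}\Big),\qquad T\to\infty .
\]
\end{corollary}
\begin{proof}
Every model has some finite condition number $\lambda$, and $\cR(T,0,\lambda)\le\cR(T,1/(2\sqrt\lambda),\lambda)$. The first claim therefore follows from Theorem~\ref{thm:threshold}. The second follows from Theorem~\ref{thm:fixed}, because $\ln T=\Psi(T)^{o(1)}$.
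\end{proof}

\section{Interpretation of the Rates as a Waterbed Effect}\label{sec:interpretation}
This section is informal, and the proofs do not depend on it.

Correcting an output error in a direction of gain $e^{-x}$ requires an input that is $e^x$ times larger than the error. The modeling error leaks a fraction $\kappa$ of this input into directions of gain one. If $\kappa e^x\gg1$, the correction creates more error than it removes. The learner must first try it at a small amplitude and learn to cancel the leakage. The canceling input leaks in turn, which leads to a recursion.

Let $N(x)$ be the regret needed to prepare one correction at level $x$. Passing from $x$ to $x+\tau$ takes about $\tau$ refinement steps. Each step calls the previous level and takes one measurement that is precise enough to resolve the newly added directions. This gives
\[
N(x+\tau)\approx\tau\big(N(x)+1+\kappa^2e^{2\tau}\big).
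\]
For fixed $\kappa$, the natural choice is $\tau\approx\frac12\ln N$. After $m$ levels we then have $\ln N\approx m\ln m$ and $x\approx\frac14m^2\ln m$. Setting $x=\frac12\ln\lambda$ yields $\Psi(\lambda)$. For $\kappa=\lambda^{-c}$ we can take $\tau\approx c\ln\lambda$. The first level is then free and each further level costs a factor of about $\ln\lambda$, which explains the steps in Theorem~\ref{thm:staircase}.

The lower bound shows that every algorithm pays for this recursion. Collect the errors measured in the directions of a given gain as the columns of a matrix. The learner acts before it sees the new randomness in each column, so it cannot reduce the Gram determinant of this matrix. A small regret requires that a few large singular values be suppressed, and therefore many other singular values must grow. They can only grow if the input varies in many independent directions. Through $\Delta$, these variations become large disturbances in the directions of the next higher gain, where the argument repeats. The effective rank of the input sequence is multiplied at each level, and at the top level each of its directions costs regret.

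\section{Connection to Feedforward Learning and Robust Control}\label{sec:connection}
The experiments of \citet{ma2024} draw a new reference at each iteration, and several of them use a linear feedforward network. Our upper bounds extend to this situation. Let the references $y_{\mathrm{ref},t}$ be independent and identically distributed, square integrable, and independent of the noise. Let $\varphi_t=\varphi(y_{\mathrm{ref},t})$ be features with $\E[\varphi_t\varphi_t\tp]=\Id$ and $|\varphi_t|^2\le R$. The learner chooses a matrix $\Omega_t$ before the reference is drawn, and the input $\Omega_t\varphi_t$ is applied. Let $\Omega^\star$ minimize the expected tracking loss $F(\Omega)$.

\begin{corollary}\label{cor:features}
Let $G$, $\cG$ and the noise be as in Section~\ref{sec:setting}, and let $\|\Omega^\star\|_{\mathrm F}\le1$. Then the upper bounds of Theorems~\ref{thm:fixed}--\ref{thm:staircase} hold for the regret against $\Omega^\star$ after multiplication by $CR(1+\bar F)$. Here $\bar F\ge F(\Omega^\star)$ is a known bound, and $C$ depends only on an upper bound $\bar\kappa<1$ for $\kappa$.
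\end{corollary}
\begin{proof}
Write $y_t-y_{\mathrm{ref},t}=G(\Omega_t-\Omega^\star)\varphi_t+\varepsilon_t^\star$. Optimality of $\Omega^\star$ and invertibility of $G$ give $\E[\varepsilon_t^\star\varphi_t\tp]=0$. Given the past, the observable matrix $z_t=(y_t-y_{\mathrm{ref},t})\varphi_t\tp$ therefore has mean $r_t=G(\Omega_t-\Omega^\star)$ and second moment at most $R(\|r_t\|_{\mathrm F}^2+2\bar F)$. Moreover, $F(\Omega_t)-F(\Omega^\star)=\frac12\|r_t\|_{\mathrm F}^2$. After vectorization this is the problem of Section~\ref{sec:setting} for the system $\Id\otimes G$ and the model $\Id\otimes\cG$, with the same $\kappa$ and $\lambda$ and with martingale-difference noise.

Appendix~\ref{app:upper} uses only that the noise terms are martingale differences with second moment at most one. It also shows that each input satisfies $\E[|r_t|^2]\le C$ as long as the earlier noise terms have this property. By induction over the iterations, replacing each experiment with the mean of $\lceil R(C+2\bar F)\rceil$ repetitions maintains both properties.
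\end{proof}

Lemma~\ref{lem:normal} shows that a Euclidean bound on the gradient error describes multiplicative uncertainty at the \emph{input}. \citet{ma2024} remark that their factor $1/\sqrt\lambda$ disappears if the error is measured in the metric of the inverse preconditioner. For the metric $(\cG\tp\cG)^{-1}$, that condition is Assumption~\ref{asp:error} for the system $G\cG^{-1}$ and the model $\Id$. It is thus equivalent to $(1-\kappa^2)G=(\Id+\Delta)\cG$ with $\|\Delta\|\le\kappa$, which describes uncertainty at the \emph{output}. In the variable $\cG\omega$ the condition number is one, so Theorem~\ref{thm:threshold} gives a regret of $\cO(\ln T)$ for every fixed $\kappa<1$. The two ways of measuring the error therefore lead to different minimax rates.

They coincide when $G$ and $\cG$ commute, as they do for the lower-triangular Toeplitz matrices of time-invariant systems with one input and one output. The hard instances of Appendix~\ref{app:lower} are multivariable. Their model is decoupled, and the true system has a weak unknown coupling between its input channels.

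\section{Conclusions}\label{sec:conclusion}
We have determined the dimension-free minimax regret of learning to track with an approximate model of a square linear system. In this setting, the guarantee of order $\mathrm{poly}(\lambda)\sqrt T$ improves to $\Psi(\min\{\lambda,T\})^{1+o(1)}\ln T$ for every fixed relative error in $(0,1)$, and no algorithm does better. Independence of the conditioning requires an error of order $1/\sqrt\lambda$.

The results are asymptotic, and we have not evaluated Algorithm~\ref{alg:main} experimentally. The lower bounds use a dimension that grows polynomially with $T$. The joint dependence on dimension and conditioning remains open, as does the question of which nonlinear systems admit the same upper bounds.

\appendix

\section{Proof of the Upper Bounds}\label{app:upper}
We work in the normal form \eqref{eq:normal} with $\kappa\le\bar\kappa<1$, and set
\[
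\gamma=(1-\bar\kappa^2)^{-1/2},\qquad\eta_0=(1-\bar\kappa)/12 .
\]
Unless stated otherwise, $C$ denotes constants that depend only on $\bar\kappa$. We let every procedure run to completion. Stopping after $T$ iterations only removes nonnegative terms from the regret.

We use the norms
\[
|v|_x^2=|P_x^\perp v|^2+\gamma^2e^{2x}|DP_xv|^2,\qquad\rms{v}_x=\big(\E[|v|_x^2]\big)^{1/2}.
\]
Since $P_0=0$, we have $|v|_0=|v|$, and we abbreviate $\rms v=\rms v_0$.

\begin{lemma}\label{lem:norms}
For $0\le x\le x'$ and all vectors $u,v,g$ the following hold:
\begin{enumerate}
\item[(a)] $|v|_x\le|v|_{x'}\le\gamma e^{x'-x}|v|_x$ and $|Dv|\le e^{-x}|v|_x$;
\item[(b)] $|u|\le|M_xu|/(1-\kappa)$ and $|P_x^\perp\Delta u|\le\kappa|M_xu|_x$;
\item[(c)] $\cM_x(u,Gu+g)=M_xu+D^{-1}P_xg$ and $|D^{-1}P_xg|_x\le\gamma e^x|g|$.
\end{enumerate}
\end{lemma}
\begin{proof}
In $|\cdot|_x$, coordinate $i$ has weight one if $D_{ii}\le e^{-x}$ and weight $\gamma e^xD_{ii}>\gamma$ otherwise. Comparing weights gives (a). Part (c) follows from the definitions, and the first claim of (b) follows from $\|P_x\Delta\|\le\kappa$.

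For the second claim of (b), let $v=M_xu$ and $s=|P_x\Delta u|$. Then $P_x^\perp u=P_x^\perp v$ and $|P_xu|\le|P_xv|+s$. Hence
\[
|P_x^\perp\Delta u|^2\le\kappa^2|u|^2-s^2\le\kappa^2|P_x^\perp v|^2+\kappa^2(|P_xv|+s)^2-s^2\le\kappa^2|P_x^\perp v|^2+\frac{\kappa^2}{1-\kappa^2}|P_xv|^2,
\]
where the last step maximizes over $s$. The right-hand side is at most $\kappa^2|v|_x^2$.
\end{proof}

Part (b) shows that compensating the error in the strong directions does not increase the relative error in the remaining ones. This is why the recursion works for every $\kappa<1$.

\begin{definition}
An $(x,\eta)$-solver of cost $N$ is a procedure that uses a deterministic number of at most $N$ iterations and has the following property for every system \eqref{eq:normal}. Given a vector $v$ computed from past observations with $\rms v_x\le1$, it plays only inputs with $\rms{G\omega_t}\le1$ and returns a vector $u$ with $\rms{v-M_xu}_x\le\eta$.
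\end{definition}

Each iteration of a solver has $\rms{r_t}\le1+|b|$, so one call contributes at most $CN$ to the regret. We record three elementary facts.

First, returning $u=v$ is an $(x,\eta)$-solver of cost zero if
\begin{equation}\label{eq:free}
x=0\quad\text{or}\quad\gamma\kappa e^x\le\eta .
\end{equation}
Indeed, $v-M_xv=-P_x\Delta v$, and $|P_x\Delta v|_x\le\gamma e^x\kappa|v|$.

Second, let $\eta\le1$, and suppose that $\rms\varepsilon_x\le s$ and $\rms{\widehat\varepsilon-\varepsilon}_x\le\eta s$ for a known $s$. Applying an $(x,\eta)$-solver to $\widehat\varepsilon/(2s)$ and multiplying its output by $2s$ gives a vector $d$ with
\begin{equation}\label{eq:step}
\rms{\varepsilon-M_xd}_x\le3\eta s .
\end{equation}
This rescaling is implicit in the calls of Algorithm~\ref{alg:main}.

Third, suppose that $\rms{Gu}\le\beta$ for a known $\beta$, and let $\vartheta>0$. Play each of $u/\beta$ and $-u/\beta$ exactly $\lceil\beta^2/(2\vartheta^2)\rceil$ times, and let $\widehat g$ be $\beta/2$ times the difference of the two mean observations. The offset $Db$ cancels and the noise terms are uncorrelated. Therefore
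\begin{equation}\label{eq:probe}
\rms{\widehat g-Gu}\le\vartheta\quad\text{after at most }2+\beta^2/\vartheta^2\text{ iterations.}
\end{equation}

\begin{lemma}[Lifting]\label{lem:lift}
Let $0<\eta\le\eta_0$, $0<\eta'\le1$ and $\tau\ge0$. If there is an $(x,\eta)$-solver of cost $N$, then there is an $(x+\tau,\eta')$-solver of cost
\[
JN+\frac{C}{\eta^2}\Big(1+\frac{\kappa e^\tau}{\eta'}\Big)^2\Big(J+\frac1{\eta'^2}\Big),\qquad\text{where }J=\Big\lceil\frac{\tau+\ln(2\gamma/\eta')}{\ln(1/(\kappa+6\eta))}\Big\rceil .
\]
\end{lemma}
\begin{proof}
Let $x''=x+\tau$, $q=\kappa+6\eta\le(1+\bar\kappa)/2$ and $c_0=(1-\bar\kappa)/(4\gamma)$. Let $x'$ be the smallest number in $[x,x'']$ with $\kappa e^{x''-x'}\le c_0\eta'$, and let $x'=x''$ if there is none. In all cases
\begin{equation}\label{eq:xprime}
\kappa e^{-x'}\le e^{-x''},\qquad e^{x'-x}\le\max\{1,\kappa e^\tau/(c_0\eta')\}.
\end{equation}

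Let $\rms v_{x''}\le1$. Starting from $u_0=0$, we construct $u_1,\dots,u_J$ such that $\varepsilon_i=v-M_{x'}u_i$ satisfies
\begin{equation}\label{eq:inner}
\rms{\varepsilon_i}_x\le q^i .
\end{equation}
This holds for $i=0$ by Lemma~\ref{lem:norms}(a). Whenever it holds, Lemma~\ref{lem:norms}(b) gives $\rms{u_i}\le2/(1-\kappa)$. The identity $Gu_i=Dv-D\varepsilon_i+DP_{x'}^\perp\Delta u_i$ and \eqref{eq:xprime} then yield
\[
\rms{Gu_i}\le e^{-x''}+e^{-x}q^i+\frac{2\kappa e^{-x'}}{1-\kappa}\le\beta_i:=Ce^{-x}(q^i+e^{-\tau}).
\]
For $i<J$, we apply \eqref{eq:probe} with $\beta=\beta_i$ and $\vartheta=\eta q^ie^{-x'}/\gamma$, and set $\widehat\varepsilon_i=v-\cM_{x'}(u_i,\widehat g)$. Parts (a) and (c) of Lemma~\ref{lem:norms} give $\rms{\widehat\varepsilon_i-\varepsilon_i}_x\le\eta q^i$. By \eqref{eq:step}, one call of the given solver provides $d$ with $\rms{\varepsilon_i-M_xd}_x\le3\eta q^i$. For $u_{i+1}=u_i+d$ we obtain
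\[
\varepsilon_{i+1}=(\varepsilon_i-M_xd)-(P_{x'}-P_x)\Delta d .
\]
The last term lies in the range of $P_x^\perp$, so its $|\cdot|_x$-norm is at most $|P_x^\perp\Delta d|\le\kappa|M_xd|_x$. Consequently,
\[
\rms{\varepsilon_{i+1}}_x\le\big(3\eta+\kappa(1+3\eta)\big)q^i\le q^{i+1},
\]
which proves \eqref{eq:inner}.

We return $u_J$. The choice of $J$ gives $\rms{\varepsilon_J}_{x''}\le\gamma e^\tau q^J\le\eta'/2$. Furthermore,
\[
v-M_{x''}u_J=\varepsilon_J-(P_{x''}-P_{x'})\Delta u_J .
\]
The last term vanishes if $x'=x''$. Otherwise its $\rms{\cdot}_{x''}$-norm is at most $\gamma e^{x''-x'}\cdot2\kappa/(1-\kappa)\le\eta'/2$. We have thus constructed an $(x'',\eta')$-solver.

The $J$ recursive calls cost $JN$. The probe in step $i$ costs at most $C\eta^{-2}e^{2(x'-x)}(1+e^{-2\tau}q^{-2i})$. Since $q^{J-1}>\eta'e^{-\tau}/(2\gamma)$, the geometric sum $\sum_{i<J}e^{-2\tau}q^{-2i}$ is at most $C/\eta'^2$. The stated cost follows from \eqref{eq:xprime}.
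\end{proof}

\begin{proposition}\label{prop:outer}
Suppose that there is an $(x,\eta)$-solver of cost $N$ with $x>\frac12\ln\min\{\lambda,T\}$ and $\eta\le\eta_0$. Then the outer loop of Algorithm~\ref{alg:main} satisfies $\rms{r_t}\le C$ for all $t$, and
\[
\mathrm{Regret}\le C\big(N+\eta^{-2}\big)\Big(1+\frac{\ln T}{\ln(1/\eta)}\Big).
\]
\end{proposition}
\begin{proof}
If $\lambda\le T$, then $P_x^\perp=0$. Otherwise $e^{-x}\le T^{-1/2}$. In both cases $\|DP_x^\perp\|\le\min\{e^{-x},T^{-1/2}\}$.

Let $q=3\eta$, let $\omega^{(i)}$ be the input after $i$ updates, and let $\varepsilon_i=P_xb-M_x\omega^{(i)}$. We claim that
\[
\rms{\varepsilon_i}_x\le s_i:=\gamma e^xq^i/(1-\kappa).
\]
This holds for $i=0$. Let $r^{(i)}=G\omega^{(i)}-Db$. By Lemma~\ref{lem:norms}(c), $\varepsilon_i=-\cM_x(\omega^{(i)},r^{(i)})$. The averaging step gives $\rms{\widehat r-r^{(i)}}\le\eta q^i$, so $-\cM_x(\omega^{(i)},\widehat r)$ is within $\eta s_i$ of $\varepsilon_i$ in the norm $\rms\cdot_x$. The claim for $i+1$ now follows from \eqref{eq:step}.

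We have $r^{(i)}=-D\varepsilon_i+DP_x^\perp(\Delta\omega^{(i)}-b)$ and $\rms{\omega^{(i)}}\le(|b|+s_i)/(1-\kappa)$. It follows that
\[
\rms{r^{(i)}}\le C(q^i+T^{-1/2}).
\]
While $q^i>T^{-1/2}$, the averaging step therefore contributes at most $C\eta^{-2}$ to the regret, and the solver at most $CN$. Since $q\le\sqrt\eta$, there are at most $1+\ln T/\ln(1/\eta)$ such passes. The remaining iterations contribute at most $C$ in total.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Take $\bar\kappa=\kappa$ and start from the solver of cost $N_0=0$ at level $x_0=0$. For $j=1,2,\dots$ apply Lemma~\ref{lem:lift} with $\eta=\eta'=\eta_0$ and $\tau_j=1+\frac12j\ln j$. This gives solvers at the levels $x_j=\sum_{i\le j}\tau_i=(\frac14+o(1))j^2\ln j$ with costs
\[
N_j\le A_j(N_{j-1}+j^j),\qquad A_j=C\tau_j\ge j .
\]
The sequence $A_j$ is increasing, so induction gives $N_j\le jA_j^{j+1}=\exp((1+o(1))j\ln j)$. The first $m$ with $x_m>\frac12\ln\Lambda$ satisfies $m^2\ln m=(2+o(1))\ln\Lambda$. Hence $\ln m=(\frac12+o(1))\ln\ln\Lambda$ and $m\ln m=(1+o(1))\sqrt{\ln\Lambda\ln\ln\Lambda}$. Proposition~\ref{prop:outer} completes the proof.
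\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 1]
We may assume $A\ge1$. By \eqref{eq:free}, there is an $(x_0,\eta_0)$-solver of cost zero at $x_0=\max\{0,\ln(\eta_0/(\gamma\kappa))\}$. Apply Lemma~\ref{lem:lift} once, with $\eta=\eta'=\eta_0$ and $\tau=1+\ln(A\gamma/\eta_0)$. The new level is at least $1+\ln(A/\kappa)>\frac12\ln\lambda$, and the cost is bounded in terms of $A$ and $\bar\kappa$. The claim follows from Proposition~\ref{prop:outer}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:staircase}]
The case $k=0$ is covered by the previous proof. Let $k\ge1$ and $\bar\kappa=1/2$, let $\lambda$ be large, and let the constants depend on $k$. Put $\ell=\ln\lambda/(2k+2)$. Since $c\ge1/(2k+2)$, monotonicity allows us to take $\kappa=e^{-\ell}$. Let
\[
\eta=\ell^{-1/4},\qquad\tau=\ell-\ln(\gamma/\eta),
\]
so that $\gamma\kappa e^\tau=\eta\le\eta_0$. By \eqref{eq:free}, there is a $(\tau,\eta_0)$-solver of cost zero.

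A first lift by $\tau$, from accuracy $\eta_0$ to accuracy $\eta$, has $J\le C\ell$ and gives cost $C\ell$. Each further lift by $\tau$, from accuracy $\eta$ to accuracy $\eta$, has $J\le C\ell/\ln\ell$ and turns a cost $N$ into at most $J(N+C\ell)$. After $k$ lifts in total we have a $((k+1)\tau,\eta)$-solver of cost $C\ell(\ell/\ln\ell)^{k-1}$.

A last lift by $1+(k+1)\ln(\gamma/\eta)\le\tau$ has $J\le C$, so it changes this bound only by a constant factor. It reaches the level $(k+1)\ell+1>\frac12\ln\lambda$. Proposition~\ref{prop:outer} bounds the regret by
\[
C\ell\Big(\frac{\ell}{\ln\ell}\Big)^{k-1}\Big(1+\frac{4\ln T}{\ln\ell}\Big)\le C\Big(\frac\ell{\ln\ell}\Big)^k\ln T .\qedhere
\]
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}
Throughout this appendix, $0<\kappa\le1/2$ unless stated otherwise.

\subsection{The Random System}
Let $1\le m\le T$ and $\lambda^{-1/2}\le a_1\le\dots\le a_m=1$ with $a_1>0$. Put $p=225T^3$ and $n=mp$. We consider \eqref{eq:normal} with
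\[
D=\mathrm{diag}(a_1\Id_p,\dots,a_m\Id_p),\qquad\zeta_t\sim\mathcal N(0,\Id/n),\qquad\Gamma:=[\,\Delta,\ -2\kappa b\,]\in\R^{n\times(n+1)},
\]
where $\Gamma$ has independent $\mathcal N(0,\kappa^2/(9n))$ entries. If $\|\Gamma\|\le\kappa$, then $\|\Delta\|\le\kappa$ and $|b|\le1/2\le1-\kappa$, so the system satisfies our assumptions.

Fix an arbitrary algorithm. With $\bar\omega_t=(\omega_t,1/(2\kappa))\in\R^{n+1}$ we have $r_t=D(\omega_t+\Gamma\bar\omega_t)$. Let $s_1\ge\dots\ge s_T\ge0$ be the singular values of $\bar U=[\bar\omega_1,\dots,\bar\omega_T]$, and let $v_1,\dots,v_T$ be corresponding orthonormal right singular vectors. For each block $j$ we define
\[
\sigma_{ij}^2=ma_j^2s_i^2,\qquad w_{ij}=1+\Big(\frac{\kappa a_js_i}3\Big)^2=1+\frac{\kappa^2\sigma_{ij}^2}{9m},\qquad\nu_j=\sum_{i=1}^T\min\{1,\sigma_{ij}^2\}.
\]
The quantity $\nu_j$ is the effective rank of the input sequence at the noise level of block $j$. The last row of $\bar U$ gives $s_1\ge\sqrt T/(2\kappa)$, and hence
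\begin{equation}\label{eq:start}
w_{11}\ge a_1^2T/36 .
\end{equation}

We now fix a block $j$ and suppress its index. Let $S$, $V$ and $U$ be the $p\times T$ matrices whose $t$-th columns are the $j$-th blocks of $\sqrt m\,r_t$, $\sqrt m\,\zeta_t$ and $\sqrt m\,D\omega_t$, respectively. Let $\Gamma_j$ consist of the rows of $\Gamma$ in block $j$, and put
\[
Y=\sqrt m\,a_j\Gamma_j\bar U+V,\qquad Z_\pm=Y\pm U .
\]
Then $Z_+=S+V$ contains the measured errors. The matrix $Z_-$ is an auxiliary reflection of $Z_+$. Using both will cancel the terms that are linear in $U$, which could otherwise add up over the many small singular values.

\begin{lemma}\label{lem:event}
There is an event $\mathcal E$ of probability at least $1/2$ on which $\|\Gamma\|\le\kappa$ and the following hold in every block:
\begin{enumerate}
\item[(a)] $\det(Z_\pm\tp Z_\pm)\ge e^{-1}\prod_iw_i$ for both signs;
\item[(b)] $\|V\|^2\le1+1/T$, and $|Yv_i|^2\le(1+1/T)w_i$ for all $i$;
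\item[(c)] $\|Z_+\|_{\mathrm F}^2\le T+2\|S\|_{\mathrm F}^2+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use two standard tail bounds. A $d_1\times d_2$ matrix with independent standard normal entries has norm greater than $\sqrt{d_1}+\sqrt{d_2}+s$ with probability at most $e^{-s^2/2}$ \citep[Theorem~II.13]{davidson2001}. A $\chi^2_d$ variable is less than $d-2\sqrt{ds}$ with probability at most $e^{-s}$ \citep[Lemma~1]{laurent2000}. The first bound shows that $\|\Gamma\|\le\kappa$ fails with probability at most $e^{-n/8}$.

Let $W=\Id+(\kappa a_j/3)^2\bar U\tp\bar U$, so that $Wv_i=w_iv_i$. Write $W=L\tp L$ with $L$ upper triangular and with positive diagonal, and define $\Xi=[\xi_1,\dots,\xi_T]=YL^{-1}$. By the \emph{past} at time $t$ we mean the seed and $z_1,\dots,z_{t-1}$. The past determines $\omega_1,\dots,\omega_t$, and hence the leading $t\times t$ blocks of $W$ and $L$.

We claim that $\xi_t$ has the conditional law $\mathcal N(0,\Id/p)$ given the past. Suppose first that the inputs are deterministic. Then the rows of $Y$ are independent $\mathcal N(0,W/p)$ vectors, independent of the other blocks. The entries of $\Xi$ are therefore independent $\mathcal N(0,1/p)$ variables. The first $t-1$ columns of $\Xi$ and of $Y$ determine each other, which proves the claim in this case. For adaptive inputs, each $\omega_s$ is a function of the seed and of earlier observations. The likelihood of $\Gamma$ given the past is then the same as for the deterministic sequence with the realized values $\omega_1,\dots,\omega_t$. So are the posterior of $\Gamma$ and the conditional law of $z_t$. This proves the claim in general. In particular, $\Xi$ always has independent $\mathcal N(0,1/p)$ entries, as does $V$.

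(b) With $s=4\sqrt T$, the first tail bound shows that each of $\|\Xi\|$ and $\|V\|$ is at most $1+1/(3T)$, except with probability $e^{-8T}$. We have $(1+1/(3T))^2\le1+1/T$ and $|Yv_i|^2\le\|\Xi\|^2|Lv_i|^2=\|\Xi\|^2w_i$, which gives (b).

(a) The $t$-th column of $Z_\pm$ is $L_{tt}\xi_t$ plus a vector determined by the past. This vector and the earlier columns of $Z_\pm$ span a subspace of dimension at most $T$ that is determined by the past. Let $\xi_t^\perp$ be the component of $\xi_t$ orthogonal to this subspace. The distance of the $t$-th column from the span of the earlier columns is at least $L_{tt}|\xi_t^\perp|$. Given the past, $p|\xi_t^\perp|^2$ stochastically dominates $\chi^2_{p-T}$. Except with probability $e^{-8T}$, we thus have
\[
|\xi_t^\perp|^2\ge1-T/p-2\sqrt{8T/p}\ge1-1/(2T).
\]
A Gram determinant is the product of these squared distances. Since $\prod_tL_{tt}^2=\det W=\prod_iw_i$ and $(1-1/(2T))^T\ge1/2$, we obtain (a).

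(c) Let $S_t$ and $V_t$ be the columns of $S$ and $V$. Let $\widehat S_t=S_t/|S_t|$, with $\widehat S_t=0$ if $S_t=0$. Then $2S_t\tp V_t\le|S_t|^2+(\widehat S_t\tp V_t)^2$. Because $V_t$ is independent of $S_t$, the sum $\sum_t(\widehat S_t\tp V_t)^2$ has mean at most $T/p$. It exceeds one with probability at most $T/p$. Together with $\|V\|_{\mathrm F}^2\le T\|V\|^2\le T+1$, this gives (c).

The total failure probability is at most $e^{-n/8}+m\big((2+2T)e^{-8T}+T/p\big)<1/2$.
\end{proof}

For the rest of the appendix we fix a number $B>0$ and consider an outcome with
\begin{equation}\label{eq:budget}
\text{the outcome in }\mathcal E\qquad\text{and}\qquad\sum_{t=1}^T|r_t|^2\le B .
\end{equation}
We will choose $m$, the $a_j$ and $B$, independently of the algorithm, so that \eqref{eq:budget} is impossible. The expectation of $\frac12\sum_t|r_t|^2$ restricted to $\{\|\Gamma\|\le\kappa\}$ is then at least $B/4$. Conditioning on $\Gamma$ shows that
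\begin{equation}\label{eq:reduction}
\cR(T,\kappa,\lambda)\ge B/4 .
\end{equation}
All remaining arguments are deterministic.

\subsection{The Waterbed Inequality}
Under \eqref{eq:budget} we have $\|S\|_{\mathrm F}^2\le mB$ in every block. Since $\ln\det(Z_+\tp Z_+)\le\|Z_+\|_{\mathrm F}^2-T$, parts (a) and (c) of Lemma~\ref{lem:event} imply
\begin{equation}\label{eq:info}
\sum_{i=1}^T\ln w_{ij}\le2mB+3,\qquad j=1,\dots,m .
\end{equation}
For real $\nu>0$ we define
\[
\rho(\nu)=1+\frac{mB}{\nu},\qquad\Phi(\nu)=\nu\ln\Big(30\min\Big\{\frac m{\kappa^2},\rho(\nu)\Big\}\Big).
\]
The function $\nu\ln\rho(\nu)$ is increasing. Hence $\Phi$ is strictly increasing, and $\Phi(\nu)\ge\nu$.

\begin{proposition}[Waterbed]\label{prop:waterbed}
Assume \eqref{eq:budget}. Let $h\ge16$ and $k\in\{1,\dots,T\}$. If $w_{kj}\ge e^h\rho(k)$, then $\Phi(\nu_j)\ge kh/4$.
\end{proposition}
\begin{proof}
We drop the index $j$. Let $\bar w_i=(1+1/T)w_i$ and
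\[
\phi_i=\ln\frac{|Z_+v_i|^2\,|Z_-v_i|^2}{\bar w_i^2}.
\]
Hadamard's inequality in the basis $v_1,\dots,v_T$ gives $\det(Z_\pm\tp Z_\pm)\le\prod_i|Z_\pm v_i|^2$. With Lemma~\ref{lem:event}(a), this yields
\begin{equation}\label{eq:conservation}
\sum_{i=1}^T\phi_i\ge-2-2T\ln(1+1/T)\ge-4 .
\end{equation}

We bound $\phi_i$ in two ways. First, the inequality of arithmetic and geometric means and the parallelogram law give
\[
|Z_+v_i|^2|Z_-v_i|^2\le\big(|Yv_i|^2+|Uv_i|^2\big)^2\le(\bar w_i+\sigma_i^2)^2 .
\]
Therefore
\begin{equation}\label{eq:first}
\phi_i\le2\ln(1+\sigma_i^2/w_i)\le2\min\{\sigma_i^2,\ \ln(10m/\kappa^2)\}.
\end{equation}
Second, $Z_-=2Y-Z_+$ gives $|Z_-v_i|^2\le8\bar w_i+2|Z_+v_i|^2$. Hence $\phi_i\le\psi(|Z_+v_i|^2/w_i)$ for the increasing and concave function $\psi(\theta)=\ln\theta+\ln(8+2\theta)$. Moreover, $|Z_+v_i|^2\le4+2|Sv_i|^2$ and $\sum_i|Sv_i|^2\le mB$. The mean of $|Z_+v_i|^2$ over a nonempty index set $\mathcal I$ is thus at most $4\rho(|\mathcal I|)$. By Jensen's inequality,
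\begin{equation}\label{eq:second}
\sum_{i\in\mathcal I}\phi_i\le|\mathcal I|\;\psi\Big(\frac{4\rho(|\mathcal I|)}{\min_{i\in\mathcal I}w_i}\Big).
\end{equation}

We split the indices into three groups.
\begin{itemize}
\item By \eqref{eq:second}, the indices $i\le k$ contribute at most $k\psi(4e^{-h})\le k(\ln40-h)$.
\item By \eqref{eq:first}, the indices $i>k$ with $\sigma_i<1$ contribute at most $2\nu$.
\item The set $\mathcal I$ of indices $i>k$ with $\sigma_i\ge1$ has at most $\nu$ elements. By \eqref{eq:first}, it contributes at most $2\nu\ln(10m/\kappa^2)$. If it is nonempty, \eqref{eq:second} and $w_i\ge1$ also bound its contribution by $2|\mathcal I|\ln(8\rho(|\mathcal I|))\le2\nu\ln(8\rho(\nu))$.
\end{itemize}
Since $10e\le30$, the last two groups together contribute at most $2\Phi(\nu)$. Inserting these bounds into \eqref{eq:conservation} gives $2\Phi(\nu)\ge k(h-\ln40)-4\ge kh/2$.
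\end{proof}

The next lemma passes from one block to the next.

\begin{lemma}\label{lem:growth}
Assume \eqref{eq:budget}. Let $j<m$, $K>0$ and $h\ge16$. Suppose that $\nu_j\ge K$ and
\begin{equation}\label{eq:gap}
(\kappa a_{j+1}/a_j)^2\ge18\,m\,e^{2h}\rho(K).
\end{equation}
Then $\Phi(\nu_{j+1})\ge Kh/8$ and $Kh/2\le2mB+3$.
\end{lemma}
\begin{proof}
By \eqref{eq:gap}, we have for all $i$
\[
\sigma_{i,j+1}^2\ge w_{i,j+1}-1\ge2e^{2h}\rho(K)\,\sigma_{ij}^2 .
\]
Let $k$ be the number of indices with $\sigma_{ij}^2\ge e^{-h}$.

Suppose that $k\ge K/2$. Then $k\ge1$ and $w_{k,j+1}\ge2e^h\rho(K)\ge e^h\rho(k)$. Proposition~\ref{prop:waterbed} gives $\Phi(\nu_{j+1})\ge kh/4\ge Kh/8$. In addition, $\sum_i\ln w_{i,j+1}\ge kh\ge Kh/2$.

Suppose that $k<K/2$. Then $\sum_{i>k}\sigma_{ij}^2\ge\nu_j-k\ge K/2$. The numbers $e^h\sigma_{ij}^2$ with $i>k$ are less than one, and they are lower bounds for both $\sigma_{i,j+1}^2$ and $w_{i,j+1}-1$. Hence $\Phi(\nu_{j+1})\ge\nu_{j+1}\ge e^hK/2\ge Kh/8$. Since $\ln(1+s)\ge s/2$ on $[0,1]$, we also have $\sum_i\ln w_{i,j+1}\ge e^hK/4\ge Kh/2$.

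In both cases the second claim follows from \eqref{eq:info}.
\end{proof}

\subsection{Choice of the Scales}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
By monotonicity we may assume $\kappa\le1/2$. Fix $\delta'\in(0,1/2)$. The estimates below hold once $\Lambda$ is large in terms of $\kappa$ and $\delta'$. Let $m$ be the largest integer with $m^2\ln m\le2(1-2\delta')\ln\Lambda$, and put
\[
h=m,\qquad g=\frac{m}{(\ln m)^2},\qquad K_j=\frac{g^j\ln T}{m},\qquad B=\frac{K_{m-1}}8 .
\]
For $1\le j<m$ we have $\rho(K_j)=1+mg^{m-1-j}/8\le m^{m-j}$. We define the gains by $a_m=1$ and
\[
(\kappa a_{j+1}/a_j)^2=18\,m\,e^{2m}m^{m-j},
\]
so that \eqref{eq:gap} holds with $K=K_j$. Summing logarithms gives
\[
\ln a_1^{-2}=\sum_{j=1}^{m-1}\Big((m-j)\ln m+2m+\ln\frac{18m}{\kappa^2}\Big)=\Big(\frac12+o(1)\Big)m^2\ln m\le(1-\delta')\ln\Lambda .
\]
Hence $a_1\ge\lambda^{-1/2}$ and $a_1^2T\ge T^{\delta'}$.

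Assume \eqref{eq:budget}. We have $\Phi(\nu)\le\nu\ln(30m/\kappa^2)\le2\nu\ln m$. Moreover, $\ln\rho(1)\le m\ln m+\ln\ln T=o(\ln T)$. By \eqref{eq:start}, Proposition~\ref{prop:waterbed} therefore applies to the first block with $k=1$ and with $\frac{\delta'}2\ln T$ in place of $h$. It gives
\[
\nu_1\ge\frac{\delta'\ln T}{16\ln m}\ge K_1 .
\]
If $\nu_j\ge K_j$ and $j<m$, then Lemma~\ref{lem:growth} gives $\nu_{j+1}\ge K_jm/(16\ln m)\ge K_{j+1}$. By induction, $\nu_{m-1}\ge K_{m-1}$. The second conclusion of Lemma~\ref{lem:growth} at $j=m-1$ reads $4mB\le2mB+3$. This is false because $mB\to\infty$.

Thus \eqref{eq:reduction} holds, and
\[
\ln\frac{B}{4\ln T}=(1-o(1))\,m\ln m=(1-o(1))\sqrt{(1-2\delta')\ln\Lambda\,\ln\ln\Lambda}.
\]
Choosing $\delta'$ small in terms of $\delta$ completes the proof.
\end{proof}

The remaining lower bounds use a constant number of blocks.

\begin{proposition}\label{prop:few}
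For every integer $k\ge1$ there are $c_k',H_k'>0$ with the following property. If $\kappa\le1/2$, $T\ge\lambda^2$ and $H:=\ln(\kappa\lambda^{1/(2k)})\ge H_k'$, then
\[
\cR(T,\kappa,\lambda)\ge c_k'\Big(\frac H{\ln H}\Big)^k\ln T .
\]
\end{proposition}
\begin{proof}
The estimates below hold once $H$ is large in terms of $k$. Note that $H\le\ln T$. Let $m=k+1$ and $a_j=\lambda^{-(m-j)/(2k)}$, and put
\[
h=\frac H2,\qquad g=\frac H{32k\ln H},\qquad K_j=\frac{g^j\ln T}H,\qquad B=\frac{g^k\ln T}{16m}.
\]
For $1\le j\le k$ we have $\rho(K_j)=1+Hg^{k-j}/16\le H^k$. Since $(\kappa a_{j+1}/a_j)^2=e^{2H}\ge18me^HH^k$, condition \eqref{eq:gap} holds with $K=K_j$. Furthermore,
\begin{equation}\label{eq:phiK}
\Phi(K_j)\le K_j\ln(30H^k)\le2kK_j\ln H=\frac{g^{j-1}\ln T}{16}.
\end{equation}

Assume \eqref{eq:budget}. By \eqref{eq:start} we have $w_{11}\ge\sqrt T/36$, while $\rho(1)\le1+(\ln T)^{k+1}$. Proposition~\ref{prop:waterbed} therefore applies to the largest singular value in the first block, with $\frac14\ln T$ in place of $h$. It gives $\Phi(\nu_1)\ge\frac1{16}\ln T\ge\Phi(K_1)$, so $\nu_1\ge K_1$. If $\nu_j\ge K_j$ and $j<k$, then Lemma~\ref{lem:growth} and \eqref{eq:phiK} give
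\[
\Phi(\nu_{j+1})\ge\frac{K_jH}{16}=\frac{g^j\ln T}{16}\ge\Phi(K_{j+1}).
\]
By induction, $\nu_k\ge K_k$. The second conclusion of Lemma~\ref{lem:growth} at $j=k$ reads $4mB\le2mB+3$, which is false. The claim follows from \eqref{eq:reduction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 2]
Let $\kappa\in(0,1)$. Apply Proposition~\ref{prop:few} with $k=1$ and with $\kappa/2$ in place of $\kappa$. This lowers $H$ by $\ln2$, and $\cR(T,\kappa,\lambda)\ge\cR(T,\kappa/2,\lambda)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:staircase}]
If $k\ge1$, then $c<1/(2k)$, and Proposition~\ref{prop:few} applies for large $\lambda$ with $H=(1/(2k)-c)\ln\lambda$. If $k=0$, take $m=1$ and $B=\frac14\ln T$. Under \eqref{eq:budget}, the bounds \eqref{eq:start} and \eqref{eq:info} would give $\ln(T/36)\le\frac12\ln T+3$, which is false for large $T$. The claim again follows from \eqref{eq:reduction}.
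\end{proof}

\begin{thebibliography}{99}
\bibitem[Abbeel et~al.(2006)]{abbeel2006}
Abbeel P, Quigley M, Ng AY (2006) Using inaccurate models in reinforcement learning. In: International Conference on Machine Learning, pp 1--8

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian2020}
Ajalloeian A, Stich SU (2020) On the convergence of SGD with biased gradients. arXiv:2008.00051

\bibitem[Bode(1945)]{bode1945}
Bode HW (1945) Network Analysis and Feedback Amplifier Design. Van Nostrand, New York

\bibitem[Chen and Hazan(2021)]{chen2021}
Chen X, Hazan E (2021) Black-box control for linear dynamical systems. In: Conference on Learning Theory. arXiv:2007.06650

\bibitem[Davidson and Szarek(2001)]{davidson2001}
Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol~1. Elsevier, pp 317--366

\bibitem[Kelner et~al.(2022)]{kelner2022}
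Kelner J, Marsden A, Sharan V, Sidford A, Valiant G, Yuan H (2022) Big-step-little-step: Efficient gradient methods for objectives with multiple scales. In: Conference on Learning Theory, pp 2431--2540

\bibitem[Lai and Robbins(1979)]{lai1979}
Lai TL, Robbins H (1979) Adaptive design and stochastic approximation. The Annals of Statistics 7(6):1196--1221

\bibitem[Lai and Wei(1982)]{lai1982}
Lai TL, Wei CZ (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. The Annals of Statistics 10(1):154--166

\bibitem[Laurent and Massart(2000)]{laurent2000}
Laurent B, Massart P (2000) Adaptive estimation of a quadratic functional by model selection. The Annals of Statistics 28(5):1302--1338

\bibitem[Ma et~al.(2024)]{ma2024}
Ma H, Zeilinger M, Muehlebach M (2024) Stochastic online optimization for cyber-physical and robotic systems. arXiv:2404.05318

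\bibitem[Martins and Dahleh(2008)]{martins2008}
Martins NC, Dahleh MA (2008) Feedback control in the presence of noisy channels: ``Bode-like'' fundamental limitations of performance. IEEE Transactions on Automatic Control 53(7):1604--1615

\bibitem[Owens et~al.(2009)]{owens2009}
Owens DH, H\"at\"onen JJ, Daley S (2009) Robust monotone gradient-based discrete-time iterative learning control. International Journal of Robust and Nonlinear Control 19(6):634--661

\bibitem[Skogestad et~al.(1988)]{skogestad1988}
Skogestad S, Morari M, Doyle JC (1988) Robust control of ill-conditioned plants: High-purity distillation. IEEE Transactions on Automatic Control 33(12):1092--1105

\bibitem[Tsiamis et~al.(2022)]{tsiamis2022}
Tsiamis A, Ziemann I, Morari M, Matni N, Pappas GJ (2022) Learning to control linear systems can be hard. In: Conference on Learning Theory. arXiv:2205.14035

\bibitem[Vasin and Gasnikov(2026)]{vasin2026}
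Vasin A, Gasnikov A (2026) Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643

\bibitem[Ziemann and Sandberg(2022)]{ziemann2022}
Ziemann I, Sandberg H (2022) Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680
\end{thebibliography}

\end{document}
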